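\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Condition Numbers of Random $f$-Circulant Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
As $f$ moves from $1$ to $0$, a random $f$-circulant $n\times n$ matrix turns from a well conditioned circulant into an exponentially ill conditioned triangular Toeplitz matrix. We determine how this happens. For every sequence $f=f_n$ with $L=|\log|f||=o(n)$ we find the limit laws of the smallest singular values and of the condition number. The laws are the same for all real sub-Gaussian entries, including random signs, and they have complex counterparts. They change at the unexpected place $L=n^{3/8}$. Below it the smallest eigenvalue is responsible for the norm of the inverse, and the condition number has the Fr\'echet law of index $2$. Above it the responsibility passes to a pair of nearly coinciding zeros of a random polynomial, and the index becomes $5$. For Gaussian entries we also treat $L$ of order $n$ and beyond, up to $f=0$.
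\end{abstract}

\section{Introduction}\label{sintro}

Random circulant matrices are very well conditioned. Pan and Qian \cite{PQ12}, \cite{PQ13} estimated their condition numbers for Gaussian entries, in response to a problem raised in \cite{SST06}; see also \cite{M09}. Barrera and Manrique-Mir\'on \cite{BM22} found the limit law for real entries with more than two moments: the condition number divided by $\sqrt{(n\log n)/2}$ is asymptotically Fr\'echet of index $2$.

Multiplying the entries above the diagonal of a circulant by a scalar $f$ gives an $f$-circulant matrix. For small $f$ such matrices serve as rapidly invertible substitutes for triangular Toeplitz matrices \cite{B84}. Section 7 of \cite{PQ12} closes with the observation that random $f$-circulant matrices remain well conditioned as long as neither $f$ nor $1/f$ is close to zero (cf.\ Remark \ref{recomp}). We ask what happens in the excluded range. {\em How does the condition number depend on $f$, all the way from the circulant to the triangular matrix?} We know of no earlier limit law for $|f|\ne1$.

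Write $L=|\log|f||$ and $S=\sum_{k=0}^{n-1}e^{-2Lk/n}$, and let $\beta=1$ for real and $\beta=2$ for complex entries. Our main result, Theorem \ref{thmain}, shows that for $L=o(n)$ the smallest singular value satisfies
\begin{equation}\label{eqintro}
\mathbb P\{\sigma_n>x\min(1,|f|)\}=\exp\Big(-\frac\beta2\Big(\frac{Sx^2}{n}+\frac{4x^5}{5\sqrt\pi\,S^{3/2}}\Big)\Big)+o(1),
\end{equation}
uniformly in $x>0$. The entries can have any sub-Gaussian law with mean $0$ and variance $1$. Consequently the condition number has order
$$
e^{L}\sqrt{n\log n}\times
\begin{cases}(1+L)^{-1/2}&\text{for }L\le n^{3/8},\\ (L/n)^{3/10}&\text{for }n^{3/8}\le L=o(n).\end{cases}
$$
Its limit law is Fr\'echet of index $2$ below the threshold $n^{3/8}$ and of index $5$ above it (Corollary \ref{cokappa}). Once $|f|$ is exponentially small, the growth stops at a random level, set by the smallest zero of a random power series (Theorem \ref{thexp}).

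The two terms in (\ref{eqintro}) have different origins. The eigenvalues of the matrix are the values of a random polynomial at the $n$th roots of $f$. The quadratic term comes from one unusually small eigenvalue. The quintic term comes from two close zeros of the polynomial that lie on opposite sides of the circle through these roots. Such a pair makes many neighboring eigenvalues moderately small. Their eigenvectors are nearly parallel, and so their contributions to the inverse add up. For two zeros on the same side of the circle the contributions cancel. This mechanism needs a non-normal matrix and has no analogue for circulants.

We borrow several tools from the theory of random polynomials. Local Taylor approximation on a mesh, followed by a Poisson limit theorem, was used for the minimum modulus on the unit circle in \cite{YZ21} and \cite{CN21}. The differencing argument for characteristic functions goes back to \cite{KS99} and \cite{CN21}; we need only a simple form of it. Gaussian smoothing of the entries appears in \cite{BM22}. Michelen and Yakir \cite{MY25} obtained the Poisson limit for the closest pairs of zeros of a random polynomial. Our pairs are selected by a different rule, and the main work is to show that they determine the norm of the inverse. Sen and Vir\'ag \cite{SV13} localized the norm of a random Toeplitz matrix in a similar spirit. For the exponential growth of the condition numbers of banded Toeplitz and of unstructured random triangular matrices see \cite{BG05} and \cite{VT98}.

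The next two sections contain definitions and a formula for the inverse. Section \ref{spoly} treats the local distribution of a random polynomial. In Section \ref{srank} we approximate the inverse by a short sum of matrices of rank one, and in Section \ref{spois} we count the large terms of this sum. Section \ref{sext} gives the limit laws, Section \ref{sexp} covers the exponential range, and Section \ref{sconc} concludes.

\section{Some definitions and basic results}\label{sdef}

$||\cdot||$ is the 2-norm. The singular values of an $n\times n$ matrix $A$ are $\sigma_1(A)\ge\dots\ge\sigma_n(A)$, and $\kappa(A)=\sigma_1(A)/\sigma_n(A)$. $J$ is the reflection matrix, which reverses the order of the coordinates. $\Pi(\lambda)$ is a Poisson random variable with mean $\lambda$.

\begin{definition}\label{defrnd}
The coordinates of a {\em random vector} ${\bf v}=(v_k)_{k=0}^{n-1}$ are independent and have a common sub-Gaussian law, not depending on $n$, with $\mathbb Ev_k=0$ and $\mathbb E|v_k|^2=1$. In the {\em real case} $v_k$ and $f$ are real, and $\beta=1$. In the {\em complex case} $\mathbb Ev_k^2=0$, the scalar $f$ is complex, and $\beta=2$.
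\end{definition}

For $f=f_n\ne0$ write
$$
L=|\log|f||,\qquad r=e^{-L/n},\qquad S=\sum_{k=0}^{n-1}r^{2k},\qquad \ell=\log S.
$$
Until Section \ref{sexp} we assume that $L=o(n)$ and that $n$ is large. The letters $c$ and $C$ denote positive constants, which may depend on the law of the entries and on parameters declared fixed. We write $X\lesssim Y$ for $X\le\ell^CY$, and ``whp'' for ``with probability tending to $1$''.

We have $S(1-r^2)=1-e^{-2L}$ and $cn/(1+L)\le S\le Cn/(1+L)$. Hence $S\to\infty$ and
\begin{equation}\label{eqr}
1-r\le 1/S,\qquad r^k\ge1/2~~{\rm for}~k\le S,\qquad r^k\le e^{1-ck/S}~~{\rm for}~k<n.
\end{equation}

\begin{fact}\label{faess} (Esseen \cite{E66}.)
A random vector in $\mathbb R^q$ with characteristic function $\chi$ lies in a given ball of radius $\rho$ with probability at most $C_q\,\rho^q\int_{||\theta||\le1/\rho}|\chi(\theta)|\,d\theta$.
\end{fact}

\begin{fact}\label{famar} (Markov.)
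A polynomial $P$ of degree at most $\nu$ satisfies $\max|P'|\le(2\nu^2/w)\max|P|$ on every real interval of length $w$.
\end{fact}

\section{$f$-circulant matrices and their inverses}\label{sfcirc}

Let $Z_f$ be the $n\times n$ matrix with ones on the first subdiagonal, $f$ in the upper right corner, and zeros elsewhere. Write $v(z)=\sum_{k<n}v_kz^k$. The {\em $f$-circulant matrix} with the first column ${\bf v}$ is $Z_f({\bf v})=v(Z_f)$. Its entry $(i,j)$ is $v_{i-j}$ for $i\ge j$ and $fv_{n+i-j}$ for $i<j$. Comparison of the entries gives the following fact.

\begin{fact}\label{fatr}
$Z_f({\bf v})^T=fZ_{1/f}\big((v_0/f,v_{n-1},\dots,v_1)\big)$ for $f\neq0$.
\end{fact}

Accordingly, in the rest of this section and in Sections \ref{spoly}--\ref{spois} we assume that $|f|\le1$, and we allow $v_0$ to be multiplied by a scalar of modulus at most $1$, real if $\beta=1$. The next statement is a form of the diagonalization in \cite{CPW74}.

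\begin{theorem}\label{thinv}
Write ${\bf p}(z)=(z^k)_{k=0}^{n-1}$. If $f\ne0$ and $Z_f({\bf v})$ is nonsingular, then
$$
fJZ_f({\bf v})^{-1}=\frac1n\sum_{z^n=f}\frac{z\,{\bf p}(z){\bf p}(z)^T}{v(z)}.
$$
\end{theorem}

\begin{proof}
The eigenvalues of $Z_f$ are the roots of $z^n=f$. The spectral projector for a root $z$ is $(z^{j-i}/n)_{i,j=0}^{n-1}$. Reversing its rows gives $(z^{i+j+1}/(nf))_{i,j=0}^{n-1}$.
\end{proof}

We rescale the circle $|z|=r$ to $\mathbb T=\mathbb R/2\pi S\mathbb Z$, on which $|y-y'|$ denotes the distance. Write
$$
z(y)=re^{iy/S},\quad {\bf b}(y)={\bf p}(z(y))/\sqrt S,\quad u(y)={\bf b}(y)^T{\bf v},\quad K(y)=z(y){\bf b}(y){\bf b}(y)^T.
$$
For real $y$ the vector ${\bf b}(y)$ has norm $1$. The roots of $z^n=f$ correspond to the {\em nodes} $y_j=(\arg f+2\pi j)S/n$, which have the spacing $h=2\pi S/n\le2\pi$. Theorem \ref{thinv} becomes
\begin{equation}\label{eqM}
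M:=\sqrt S\,fJZ_f({\bf v})^{-1}=\frac h{2\pi}\sum_j\frac{K(y_j)}{u(y_j)}.
\end{equation}

By (\ref{eqr}) there is a constant $c_0>0$ such that $||{\bf b}(y)||\le C$ for $|\Im y|\le2c_0$. In particular $||K'(y)||\le C$ on $\mathbb T$. Partition $\mathbb T$ into $O(S)$ equal arcs of a length between $c_0/4$ and $c_0/2$, called {\em cells}.

\begin{lemma}\label{leker}
(a) $\big|S^{-1}\sum_{k<n}(k/S)^pr^{2k}e^{iky/S}\big|\le C/(1+|y|)$ for $y\in\mathbb T$ and $p=0,\dots,4$.

(b) $||\sum_ja_jK(y_j)||\le C\max_I\sum_{y_j\in I}|a_j|$ for all scalars $a_j$, where $I$ ranges over the cells.
\end{lemma}

\begin{proof}
(a) The sequence $(k/S)^pr^{2k}$ is unimodal. By (\ref{eqr}) it is bounded and has sum $O(S)$. The partial sums of $e^{iky/S}$ are at most $\pi S/|y|$ in modulus. Sum by parts.

(b) For a unit vector ${\bf x}$ write $G(y)={\bf b}(y)^T{\bf x}$. Parseval's identity and (\ref{eqr}) give $\int_{\mathbb T}(|G|^2+|G'|^2)\le C$. Since $\max_I|G|^2\le C\int_I(|G|^2+|G'|^2)$, we obtain $\sum_I\max_I|G|^2\le C$. Apply this to two unit vectors and use the Cauchy--Schwarz inequality.
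\end{proof}

\section{Local distribution of random polynomials}\label{spoly}

To cover discrete entries we smooth them. Write
\begin{equation}\label{eqeps}
\epsilon=|f|/(\sqrt n\log n)~~{\rm if}~L\le20\ell,\qquad \epsilon=S^{-10}~~{\rm otherwise}.
\end{equation}
In both cases $S^{-21}\le\epsilon\le S^{-1/2}$. {\em In Sections \ref{spoly}--\ref{spois} the function $u$ and the matrix $M$ are formed from the vector ${\bf v}+\epsilon{\bf g}$}, where ${\bf g}$ is an independent standard Gaussian vector, real or complex according to $\beta$. We remove ${\bf g}$ in Section \ref{sext}.

\begin{lemma}\label{leder}
Let $\mathcal E$ be the event that $|u^{(p)}(y)|\le\ell$ for $p=0,\dots,3$ and all $y$ with $|\Im y|\le c_0$. Then $\mathbb P(\mathcal E)\ge1-CS\exp(-c\ell^2)$.
\end{lemma}

\begin{proof}
The variables $u(y)$ for $|\Im y|\le2c_0$ have bounded sub-Gaussian norms. By Cauchy's formula, the four maxima over the part of the strip $|\Im y|\le c_0$ above and below a cell are bounded by $C$ times the average of $|u|$ over a surrounding contour. This average also has a bounded sub-Gaussian norm. Sum over the cells.
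\end{proof}

Write $U(y)=(u(y),u'(y),u''(y)/2)\in\mathbb C^3$. Let $\gamma$ be the density that $U(y)$ would have for unsmoothed standard complex Gaussian coefficients. It does not depend on $y$.

\begin{definition}\label{defsep}
Points $x_1,\dots,x_m\in\mathbb T$ are {\em $d$-separated} if their mutual distances are at least $d$. In the real case we require this of all $2m$ points $\pm x_a$. A point $y$ is {\em generic} if $|e^{iqy/S}-1|\ge S^{-1/4}$ for all integers $1\le q\le S^{1/8}$.
\end{definition}

The nongeneric points form at most $S^{1/4}$ arcs of total relative length $O(S^{-1/8})$. They therefore make up a fraction $O(S^{-1/8})$ of every equispaced set of at least $S$ points.

Fix $m$. For $\theta=(\theta_{a,p})\in\mathbb C^{3m}$ define
$$
P_a(s)=\sum_{p=0}^2\theta_{a,p}\frac{(is)^p}{p!},\qquad w_k(\theta)=\frac1{\sqrt S}\sum_{a=1}^mP_a(k/S)\,z(x_a)^k.
$$
The pairing $\sum_{a,p}\theta_{a,p}U_p(x_a)$ equals $\sum_k(v_k+\epsilon g_k)w_k(\theta)$. By (\ref{eqr}) we have $|w_k|\le C||\theta||/\sqrt S$ and $\sum_{k<n}|w_k|^2\le C||\theta||^2$. Write $|w|_*=|\Re w|$ if $\beta=1$ and $|w|_*=|w|$ if $\beta=2$.

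\begin{lemma}\label{legram}
If $x_1,\dots,x_m$ are $d$-separated and $d\le1$, then
$\sum_{1\le k\le S/2}|w_k(\theta)|_*^2\ge cd^C||\theta||^2$.
\end{lemma}

\begin{proof}
Let $Y$ consist of the points $x_a$ and, in the real case, also the points $-x_a$. Write $N=\lfloor S/(20m)\rfloor$ and $G(y)=N^{-1}\sum_{k<N}e^{iky/S}$. The function $G$ and its derivatives are bounded by $1$ on $\mathbb T$, and $G(0)=1$, $|G'(0)|\ge c$, $\int_{\mathbb T}|G|^2\le C$. Moreover $|1-G(y)|\ge c\min(1,|y|)^2$. Indeed, $|G(y)|\le1/2$ for $|y|\ge2\pi S/N$, and for smaller $|y|$ we sum $1-\cos(ky/S)$ over $k\le N/2$. For $p=0,1,2$ define
$$
\phi_{a,p}(y)=e^{iy/S}G(y-x_a)\,(1-G(y-x_a))^p\prod_{x\in Y,\ x\ne x_a}(1-G(y-x))^3.
$$
By Parseval's identity and (\ref{eqr}), this function has the form ${\bf b}(y)^T{\bf x}$, with $||{\bf x}||\le C$ and ${\bf x}$ supported on $1\le k\le S/2$. It vanishes to order at least $3$ at the other points of $Y$. At $x_a$ the Taylor coefficients of orders $0,1,2$ of the three functions $\phi_{a,p}$ form a triangular matrix, with bounded entries and with diagonal entries of modulus at least $cd^C$.

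Hence there is a vector ${\bf x}$ with the same support and with $||{\bf x}||\le Cd^{-C}||\theta||$ such that ${\bf b}(y)^T{\bf x}$ has the Taylor coefficients $\overline{\theta_{a,p}}$ at $x_a$ for all $a$. In the real case this function vanishes to order $3$ at the points $-x_a$, so we can replace ${\bf x}$ by the real vector ${\bf x}+\overline{\bf x}$ and keep these coefficients. Now $||\theta||^2=\Re\sum_k({\bf x})_kw_k(\theta)$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

For $m=1$ the lemma shows that the eigenvalues of the covariance matrix of $\gamma$ lie between two positive constants.

\begin{theorem}\label{thdens}
Fix $m$ and $A$.

(a) If $x_1,\dots,x_m$ are $\ell^{-A}$-separated, then $(U(x_1),\dots,U(x_m))$ has a density $\lesssim1$.

(b) If they are generic and $S^{1/10}$-separated, then this density differs from the product of $m$ copies of $\gamma$ by $\lesssim S^{-1/10}$, uniformly on $\mathbb C^{3m}$.
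\end{theorem}

\begin{proof}
Write $\psi(w)=1-|\mathbb Ee^{i\Re(v_1w)}|^2=\mathbb E\big(1-\cos\Re((v_1-v_2)w)\big)$. Then $\psi(w-w')\le2\psi(w)+2\psi(w')$, and $\psi(w)\ge c|w|_*^2$ for small $|w|$. The characteristic function $\chi$ of the unsmoothed vector satisfies
$$
|\chi(\theta)|\le\exp(-\Psi(\theta)/2),\qquad \Psi(\theta)=\sum_{k=1}^{n-1}\psi(w_k(\theta)).
$$
By Lemma \ref{legram} there is a constant $c_1$ such that, for $d$-separated points and $d\le 1$,
\begin{equation}\label{eqpsi}
\sum_{1\le k\le S/2}\psi(w_k(\theta))\ge cd^C||\theta||^2\qquad{\rm if}~||\theta||\le c_1\sqrt S.
\end{equation}

Let $R$ be the linear map of $\theta$ that replaces each $P_a(s)$ by $z(x_a)P_a(s+1/S)$. Then $w_{k+j}(\theta)=w_k(R^j\theta)$, $||R^{-1}||\le2$, and $||R^j||\le Cr^j(1+j/S)^2$. In the two cases of (\ref{eqeps}) choose $j_*=\lfloor n-S\rfloor$ and $j_*=\lfloor10n\ell/L\rfloor$, respectively. In the first case $n\lesssim S$ and $r^{j_*}\le C|f|$. In the second $j_*\lesssim S$ and $r^{j_*}\le2\epsilon$. In both cases
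\begin{equation}\label{eqj}
0\le j_*\le n-S,\qquad ||R^{j_*}||\lesssim\epsilon\sqrt S.
\end{equation}

(a) Choose $\rho$ with $\epsilon\le\rho\lesssim\epsilon$ and $||R^{j_*}||\le c_1\rho\sqrt S$. For $||\theta||\le1/\rho$ let $j\le j_*$ be the first index with $||R^j\theta||\le c_1\sqrt S$. Then $||R^j\theta||\ge\min(||\theta||,c_1\sqrt S/2)$. Apply (\ref{eqpsi}) to $R^j\theta$ and obtain
\begin{equation}\label{eqPsi}
\Psi(\theta)\ge cd^C\min(||\theta||^2,S).
\end{equation}
Since $1/\rho\le S^{21}$, the integral of $|\chi|$ over $||\theta||\le1/\rho$ is $\lesssim1$. By Fact \ref{faess} the unsmoothed vector lies in any given ball of radius $\epsilon$ with probability $\lesssim\epsilon^{6m}$. The smoothing adds an independent Gaussian vector. By Lemma \ref{legram} its density at ${\bf x}$ is $\lesssim\epsilon^{-6m}\exp(-c||{\bf x}||^2/\epsilon^2)$. Sum over a covering by balls of radius $\epsilon$ with bounded overlap.

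(b) Now $d=1$. We use Fourier inversion and divide the values of $\theta$ into four ranges.

Let $||\theta||\le\ell$. By Taylor's formula the characteristic function is $\exp(-V/2)+O(\ell^3S^{-1/2})$, where $V$ is the variance of the real part of the pairing. Up to $O(\ell^2/S)$, we have $V=\frac12\sum_k|w_k|^2$ if $\beta=2$ and $V=\frac12\sum_k(|w_k|^2+\Re w_k^2)$ if $\beta=1$. By Lemma \ref{leker}(a), the terms that involve $x_a-x_b$ for $a\ne b$, or $x_a+x_b$, contribute $O(\ell^2S^{-1/10})$. The remaining terms give the variance under the product of the densities $\gamma$. Thus this range contributes $\lesssim S^{-1/10}$ to the difference of the densities. The Gaussian characteristic function is negligible outside it.

For $\ell\le||\theta||\le c_1\sqrt S$ we have $|\chi|\le\exp(-c||\theta||^2)$ by (\ref{eqpsi}). For $||\theta||\ge\ell/\epsilon$ the smoothing supplies the factor $\exp(-c\epsilon^2||\theta||^2)$. These two ranges contribute at most $S^C\exp(-c\ell^2)$.

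Finally let $c_1\sqrt S\le||\theta||\le\ell/\epsilon$. By (\ref{eqj}) and the bound on $||R^{-1}||$ there is $j\le j_*$ such that $\theta'=R^j\theta$ satisfies $c_1\sqrt S\le||\theta'||\lesssim\sqrt S$. Dirichlet's approximation theorem gives an integer $1\le q\le S^{1/8}$ with $|e^{iqx_a/S}-1|\le CS^{-1/(8m)}$ for all $a$. These moduli are at least $S^{-1/4}$ because the points are generic. On the $a$th block, $R^q-I$ is multiplication by $e^{iqx_a/S}-1$, up to an error of norm $O(q/S)$. Hence $\theta''=(R^q-I)\theta'$ satisfies $cS^{1/4}\le||\theta''||\le c_1\sqrt S$. Since $w_k(\theta'')=w_{k+j+q}(\theta)-w_{k+j}(\theta)$, the bound (\ref{eqpsi}) gives
$$
4\Psi(\theta)\ge\sum_{1\le k\le S/2}\psi(w_k(\theta''))\ge c\sqrt S.
$$
This range has volume at most $S^C$, so it too is negligible.
\end{proof}

\section{Approximation of the inverse by matrices of rank one}\label{srank}

In this section and the next, $t=t_n$ is any sequence of the same order as $\max(S/\sqrt n,\,S^{1/5})$. Thus
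\begin{equation}\label{eqt}
n(h/t)^2\le C,\qquad S/t^5\le C,\qquad cS^{1/5}\le t\le C\sqrt S.
\end{equation}
Write $\tau=t/\ell^3$. We argue on the event $\mathcal E$.

Call $y\in\mathbb T$ {\em admissible} if $\beta=2$ or if $y$ is at distance at least $\ell^{-2}$ from $0$ and $\pi S$. In the real case $u(0)$ and $u(\pi S)$ are asymptotically standard normal. So whp $|u|\ge1/\ell$ at all inadmissible points, and we assume this as well. All points with small $|u|$ considered below are then admissible.

Let $Y\subset\mathbb T$ be a deterministic set of measure $|Y|$. By Theorem \ref{thdens}(a), the set of admissible $y\in Y$ with $|u|\le a_0$, $|u'|\le a_1$ and $|u''|\le a_2$ has expected measure $\lesssim|Y|(a_0a_1a_2)^2$. Hence it contains an interval of length $w$ with probability
\begin{equation}\label{eqfirst}
\lesssim|Y|\,(a_0a_1a_2)^2/w.
\end{equation}
The power of $\ell$ hidden here does not depend on $Y,a_0,a_1,a_2,w$. We take $Y=\mathbb T$ unless stated otherwise. For example, a point with $|u|\le S^{-2}$ produces an interval of length $S^{-2}/\ell$ with $|u|\le2S^{-2}$. Therefore
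\begin{equation}\label{eqmin}
\min_{\mathbb T}|u|\ge S^{-2}\qquad{\rm whp}.
\end{equation}

\begin{definition}\label{defpinch}
A node $y_j$ is {\em resonant} if $|u(y_j)|\le h/\tau$. A point $y\in\mathbb T$ is a {\em pinch} if $|u(y)|\le\ell^B/t^2$ and $|u'(y)|\le\ell^B/t$, where $B\ge2$ is a constant fixed by the next lemma.
\end{definition}

\begin{lemma}\label{leord}
If $B$ is large enough, then whp in every cell the sum of $h/|u(y_j)|$ over the nodes that are neither resonant nor pinches is $O(t/\ell)$.
\end{lemma}

\begin{proof}
The nodes with $|u|>1/\tau$ contribute $O(\tau)$. Assign to every other nonresonant node the number $s=2^{-i}/\tau$, $i\ge0$ an integer, for which $s/2<|u(y_j)|\le s$. By (\ref{eqmin}) only $O(\ell)$ values of $s$ occur. They satisfy $s>h/\tau$.

On a cell, $u$, $u'$ and $u''$ are approximated within $S^{-10}$ by a Taylor polynomial $P$ of degree $O(\ell)$ and its derivatives. The subset of the cell where $|P|\le2s$ has $O(\ell)$ components, and it contains all nodes of the cell assigned to $s$. A component shorter than $\tau s$ holds at most $\tau s/h+1$ nodes. The ones assigned to $s$ contribute at most $(2/s)(\tau s+h)\le4\tau$. Thus all short components for all $s$ contribute $O(\tau\ell^2)=O(t/\ell)$.

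If a node assigned to $s$ lies in a longer component, then it lies in an interval of length $\tau s$ with $|P|\le2s$. By Fact \ref{famar}, on this interval
$$
|u|\le3s,\qquad|u'|\lesssim1/t,\qquad|u''|\lesssim1/(t^2s).
$$
By (\ref{eqfirst}) and (\ref{eqt}), such an interval exists with probability $\lesssim St^{-6}/(ts)\lesssim1/(t^2s)$. For a large constant $A$, the sum of these probabilities over our values $s\ge\ell^A/t^2$ tends to $0$. So whp all nodes of this kind have $|u|\le\ell^A/t^2$ and $|u'|\lesssim1/t$. They are pinches if $B$ is large.
\end{proof}

Partition $\mathbb T$, starting at $0$, into an even number of equal arcs of a length $\delta\in[t^{-5/6},2t^{-5/6}]$, called {\em windows}. A {\em site} is a resonant node or a window that contains a pinch. We locate a window at its center.

\begin{lemma}\label{lesites}
There is a constant $A$ such that whp the following statements hold.

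(a) The number of resonant nodes is $\lesssim1$, and it is $0$ if $n>S^3$. Each of them has $|u'|\ge\ell^{-A}$.

(b) The number of windows with a pinch is $\lesssim1$, and it is $0$ if $n<S^{3/2}$. Each pinch $y$ is at distance at least $t^{-11/12}$ from the ends of its window and satisfies $|u''(y)|\ge\ell^{-A}$ and
\begin{equation}\label{eqquad}
|u(y')|\gtrsim t^{-2}+|y'-y|^2\qquad{\rm for}~y'\in\mathbb T,~|y'-y|\le\ell^{-A-2}.
\end{equation}

(c) Distinct sites are at distance at least $\sqrt t/2$. In the real case all sites are at distance at least $\sqrt t$ from $0$ and $\pi S$.
\end{lemma}

\begin{proof}
(a) By Theorem \ref{thdens}(a), the expected number of admissible resonant nodes with $|u'|\le a_1$ and $|u''|\le\ell$ is $\lesssim n(h/t)^2a_1^2\lesssim a_1^2$. Take $a_1=\ell$ and $a_1=\ell^{-A}$. If $n>S^3$, then $h/\tau<S^{-2}$, and (\ref{eqmin}) applies.

(b) A pinch is the center of an interval of length $1/t$ on which $|u|\lesssim t^{-2}$ and $|u'|\lesssim1/t$. The admissible points with these bounds and with $|u''|\le\ell$ have expected measure $\lesssim St^{-6}\lesssim1/t$. This bounds the number of windows. If $n<S^{3/2}$, then $t\ge cS^{1/4}$, and a pinch exists with probability $\lesssim St^{-5}\lesssim S^{-1/4}$.

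For the ends of the windows apply (\ref{eqfirst}) to their $2t^{-11/12}$-neighborhood, which has measure $O(St^{-1/12})$. For $u''$ apply (\ref{eqfirst}) with $a_2=2\ell^{-A}$.

Taylor's formula now gives (\ref{eqquad}) for $\ell^{A'}/t\le|y'-y|\le\ell^{-A-2}$, where $A'$ is a large constant. At a closer point $y'$ we have $|u'(y')|\lesssim1/t$. Suppose also that $|u(y')|\le\alpha t^{-2}$ for some $\alpha\le1$. Then $|u|\lesssim\alpha t^{-2}$ and $|u'|\lesssim1/t$ on an interval of length $\alpha/t$. By (\ref{eqfirst}) this has probability $\lesssim\alpha$. Choose $\alpha$ to be a sufficiently large negative power of $\ell$.

(c) Write $D=\sqrt t$ and $d=\ell^{-A-2}$. In the real case, the estimates above restricted to the $4D$-neighborhood of $\{0,\pi S\}$ show that it contains a resonant node or a pinch with probability $\lesssim D/S$.

Within distance $d$ of a resonant node $y$ we have $|u'(y')|\gtrsim1$ and $|u(y')|\ge\ell^{-A}|y'-y|/2-h/\tau$. So there is neither a pinch nor another resonant node there. Two pinches within distance $d$ are at distance $\lesssim1/t$ by (\ref{eqquad}), so they lie in the same window.

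It remains to exclude a resonant node or pinch $y$ accompanied by another one at a distance between $d$ and $D$. The latter produces an interval of length $1/t$ on which $|u|\lesssim1/t$. We apply Theorem \ref{thdens}(a) to pairs $(y,y')$ with $d/2\le|y-y'|\le2D$, away from the neighborhood just excluded, and use the bounds of $\mathcal E$ for the other coordinates. Summed over the resonant nodes $y$, the expected measure of such points $y'$ with $|u(y')|\lesssim1/t$ is $\lesssim n(h/t)^2Dt^{-2}\lesssim Dt^{-2}$, whereas the event forces a measure of at least $1/t$. For a pinch we let $y$ range over the interval of length $1/t$ from part (b). The expected area of the set of pairs is $\lesssim St^{-6}Dt^{-2}\lesssim Dt^{-3}$, whereas the event forces an area of at least $t^{-2}$. In both cases the probability is $\lesssim D/t\to0$.
\end{proof}

We attach a scalar $X$ to each site. For a resonant node let $X=h/(2\pi u(y_j))$. For a window $I$ let $Q_I$ be the quadratic Taylor polynomial of $u$ at its center, and let
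$$
X=\frac1{2\pi}\int_{\mathbb R}\frac{dy}{Q_I(y)}.
$$
Write
\begin{equation}\label{eqQ}
Q_I(y)=a(y-\mu)^2-\frac{\eta^2}{4a}.
\end{equation}
The zeros of $Q_I$ are $\mu\pm\eta/(2a)$, and the derivatives there are $\pm\eta$. If the zeros are not real, then the residue theorem gives
\begin{equation}\label{eqX}
|X|=1/|\eta|~~{\rm if}~|\Im\mu|<|\Im(\eta/2a)|,\qquad X=0~~{\rm otherwise}.
\end{equation}
The first case is the one where the two zeros lie on opposite sides of the real line.

\begin{theorem}\label{thrank}
Let the sites be located at $x_1,x_2,\dots$ and have the scalars $X_1,X_2,\dots$, ordered by decreasing modulus and followed by zeros. Then whp
$$
\Big|\Big|M-\sum_iX_iK(x_i)\Big|\Big|=O(t/\ell),\qquad \sigma_i(M)=(1+o(1))|X_i|+O(t/\ell),
$$
uniformly in $i$.
\end{theorem}

\begin{proof}
By Lemmas \ref{leord} and \ref{leker}(b), the nodes that belong to no site contribute $O(t/\ell)$ to (\ref{eqM}). A resonant node contributes exactly $XK(y_j)$, and by Lemma \ref{lesites}(c) it lies in no window with a pinch.

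Let a window $I$ with center $x$ contain a pinch $y_*$. Then $n\ge S^{3/2}$, so $t\le CS^{1/4}$ and $h\le Ct^{-2}$. By (\ref{eqquad}),
$$
\sum_{y_j\in I}h/|u(y_j)|\lesssim t.
$$
Replacing $K(y_j)$ by $K(x)$ therefore causes an error $\lesssim\delta t$. On $I$ we have $|u-Q_I|\le\ell\delta^3\lesssim t^{-5/2}$, so replacing $u$ by $Q_I$ causes an error $\lesssim t^{1/2}$. The real and imaginary parts of $1/Q_I$ have $O(1)$ intervals of monotonicity and are $\lesssim t^2$ in modulus on $I$. Hence replacing the sum by the integral over $I$ causes an error $\lesssim ht^2\lesssim1$.

Finally $|Q_I(y_*)|\lesssim t^{-2}$, $|Q_I'(y_*)|\lesssim1/t$ and $|a|\gtrsim1$. Since $y_*$ is at distance at least $t^{-11/12}$ from the ends of $I$, we have $|Q_I(y)|\gtrsim(y-y_*)^2$ for real $y\notin I$. Extending the integral to $\mathbb R$ causes an error $\lesssim t^{11/12}$. There are $\lesssim1$ such windows, and the first claim follows.

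We have $\sum_iX_iK(x_i)=W\diag(X_iz(x_i))W^T$, where $W$ has the columns ${\bf b}(x_i)$. Lemmas \ref{leker}(a) and \ref{lesites} give $||W^HW-I||\lesssim t^{-1/2}$. Also $|z(x_i)|=r\to1$. This proves the second claim.
\end{proof}

\section{The number of large terms}\label{spois}

Write
$$
\Lambda(T)=\frac\beta2\Big(\frac{S^2}{nT^2}+\frac{4S}{5\sqrt\pi\,T^5}\Big).
$$

\begin{theorem}\label{thpois}
Let $t/2\le T\le2t$ and $\Lambda(T)\to\lambda$. Then the number of sites with $|X|>T$ converges in distribution to $(2/\beta)\Pi(\lambda)$.
\end{theorem}

\begin{proof}
In the real case $u(-y)=\overline{u(y)}$, so the sites come in mirror pairs with equal $|X|$. We then use only the nodes and the window centers in $[\ell^{-2},\pi S-\ell^{-2}]$ and double the count. By Lemma \ref{lesites}(c) whp no pair is lost. In both cases we use a fraction $\beta/2+o(1)$ of all nodes and windows.

Fix $A\ge1$. If $n\le S^3$, associate with each node the event
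$$
|u(y_j)|<h/(2\pi T),\qquad \ell^{-A}\le|u'(y_j)|\le\ell,\qquad|u''(y_j)|\le\ell.
$$
If $n\ge S^{3/2}$, associate with each window $I$ the event that the parameters of (\ref{eqQ}) satisfy
$$
\ell^{-A}\le|a|\le\ell,\qquad|\eta|<1/T,\qquad|\Im\mu|<|\Im(\eta/2a)|,
$$
and that $\Re\mu$ lies in $I$ at distance at least $t^{-11/12}/2$ from its ends. Each event has the form $U(x)\in\Omega$, where the {\em base point} $x$ is the node or the center. There are $O(S^3)$ events. Let $N_A$ be the number of those that occur.

{\em Gaussian measures.} For a node, $\vol\Omega\lesssim(h/t)^2$. Under $\gamma$ the first coordinate is standard complex Gaussian. Given that it is small, the other two conditions hold with probability $1-o(1)$. Hence the Gaussian measures of the node events add up to
$$
\Big(\frac\beta2+o(1)\Big)\,n\Big(\frac h{2\pi T}\Big)^2=\frac\beta2\,\frac{S^2}{nT^2}+o(1).
$$
This quantity is $o(1)$ for $n>S^3$, where these events are omitted.

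For a window with center $x$ we have
$$
U(x)=\big(a(x-\mu)^2-\eta^2/(4a),\ 2a(x-\mu),\ a\big).
$$
The map from $(\eta,\mu,a)$ to $U(x)$ is two-to-one and has the real Jacobian $|\eta|^2$. The range of $\Re\mu$ has length $(1+o(1))\delta$, and the range of $\Im\mu$ has length $|\Im(\eta/a)|$. Therefore the section of $\Omega$ at a given $a$ has the volume
$$
(1+o(1))\,\frac\delta2\int_{|\eta|<1/T}|\eta|^2\,|\Im(\eta/a)|\,d^2\eta=(1+o(1))\,\frac{2\delta}{5|a|T^5}.
$$
In particular $\vol\Omega\lesssim\delta t^{-5}$. On $\Omega$ the first two coordinates are $\lesssim\delta$, so $\gamma$ differs there from $\gamma(0,0,a)$ by $\lesssim\delta$.

The bound $n\ge S^{3/2}$ implies that $L\to\infty$ and $S(1-r^2)\to1$. So the entries of the covariance matrix of $\gamma$ converge to
$$
\frac{i^{p-q}}{p!\,q!}\int_0^\infty s^{p+q}e^{-s}ds=i^{p-q}\binom{p+q}p,\qquad p,q=0,1,2.
$$
All leading principal minors of this matrix equal $1$. Hence $\gamma(0,0,a)\to\pi^{-3}e^{-|a|^2}$, and $\int\gamma(0,0,a)|a|^{-1}d^2a\to\pi^{-3/2}$. The Gaussian measures of the window events thus add up to
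$$
\frac\beta2\cdot\frac{2\pi S}\delta\cdot\frac{2\delta}{5T^5}\,\pi^{-3/2}+o(1)=\frac\beta2\,\frac{4S}{5\sqrt\pi\,T^5}+o(1).
$$
This quantity is $o(1)$ for $n<S^{3/2}$, where these events are omitted. Altogether
\begin{equation}\label{eqsum}
\sum\gamma(\Omega)\to\lambda,\qquad\sum\vol\Omega\lesssim1.
\end{equation}

{\em Tuples of events.} Fix $m$. Consider the ordered $m$-tuples of events whose base points are $\ell^{-3}$-separated. Some of them contain a nongeneric base point or fail to be $S^{1/10}$-separated. For these tuples the products of the volumes add up to $\lesssim S^{-1/8}$. By Theorem \ref{thdens}(a) they are negligible, and they are also negligible for the bounded density $\gamma$. To the other tuples apply Theorem \ref{thdens}(b) and (\ref{eqsum}). We conclude that
\begin{equation}\label{eqtup}
\sum_{\ell^{-3}\text{-separated tuples}}\mathbb P\{\text{all $m$ events occur}\}\to\lambda^m.
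\end{equation}
For $m=1$ this says that $\mathbb EN_A\to\lambda$ for every fixed $A$. Since $N_A\ge N_1$, we have $N_A=N_1$ whp.

{\em Comparison with the sites.} Choose $A$ larger than the constant of Lemma \ref{lesites}. Whp every site with $|X|>T$ in the part of $\mathbb T$ that we use is counted by $N_A$. For a window this follows from (\ref{eqX}) and from the bound $|\mu-y_*|=|Q_I'(y_*)|/|2a|\lesssim1/t$ at its pinch $y_*$.

Conversely, on $\mathcal E$ every event counted by $N_1$ gives a site with $|X|>T$. This is clear for a node. For a window, the point $y_0=\Re\mu$ satisfies $|Q_I'(y_0)|\le|\eta|$ and $|Q_I(y_0)|\le|\eta|^2/|2a|$. Hence $|u'(y_0)|=O(1/t)$ and $|u(y_0)|=O(\ell/t^2)$, so $y_0$ is a pinch. It remains to show that $N_1$ converges in distribution to $\Pi(\lambda)$.

{\em Factorial moments.} On $\mathcal E$ the base points of the events counted by $N_1$ are $\ell^{-3}$-separated. Indeed, within $\ell^{-2}/2$ of a counted node $y_j$ we have
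$$
|u'(y)|\ge1/(2\ell),\qquad|u(y)|\ge|y-y_j|/(2\ell)-h/(2\pi T).
$$
This excludes the other counted nodes and the points $y_0$ of counted windows. Within $\ell^{-2}$ of such a point $y_0$ we have $|u'(y)|\ge|y-y_0|/(2\ell)-O(1/t)$. This excludes the corresponding point of any other counted window, which is at least $t^{-11/12}$ away.

By Lemma \ref{leder}, $S^{3m}(1-\mathbb P(\mathcal E))\to0$. Hence (\ref{eqtup}) shows that the $m$th factorial moment of $N_1{\bf 1}_{\mathcal E}$ tends to $\lambda^m$ for every $m$. The Poisson limit follows.
\end{proof}

\section{Extremal singular values of random $f$-circulant matrices}\label{sext}

We return to the unsmoothed vector ${\bf v}$ of Definition \ref{defrnd} and allow $|f|>1$. The behavior of the norm follows from known results on Toeplitz matrices (cf.\ \cite{M07}, \cite{A10}, \cite{SV13}).

\begin{theorem}\label{thnorm}
For any sequence $f=f_n$ write $a_n=\mathbb E||Z_f({\bf v})||/\max(1,|f|)$. Then $c\sqrt{n\log n}\le a_n\le C\sqrt{n\log n}$, and $||Z_f({\bf v})||/(a_n\max(1,|f|))\to1$ in probability.
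\end{theorem}

\begin{proof}
The matrix is a lower triangular Toeplitz matrix plus $f$ times an upper triangular one. The norm of each is at most the maximum modulus of its symbol on the unit circle. This maximum has expectation $O(\sqrt{n\log n})$ by the Salem--Zygmund bound \cite{SZ54}.

One of the two off-diagonal corner blocks of size $m=\lfloor n/2\rfloor$ is $\max(1,|f|)$ times a Toeplitz matrix $T$ with $2m-1$ independent entries $v_k$, up to a factor of modulus $1$. The symmetric Toeplitz matrix $\Re T+\Re T^T$ has independent diagonals and norm at most $2||T||$. By \cite[Theorem 1]{SV13}, the top eigenvalue of a symmetric $m\times m$ Toeplitz matrix with independent centered entries of variance $1$ and bounded third moments, divided by $\sqrt{2m\log m}$, converges in mean to a positive constant. Rescaling our matrix and adjusting its main diagonal by a multiple of $I$ of expected norm $O(1)$ gives the lower bound.

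Finally $||Z_f^k||\le\max(1,|f|)$ for $k<n$. By the Efron--Stein inequality the variance of $||Z_f({\bf v})||$ is at most $n\max(1,|f|)^2$.
\end{proof}

\begin{theorem}\label{thmain}
Let ${\bf v}$ be a random vector of Definition \ref{defrnd}, and let $f=f_n\neq0$ satisfy $L=o(n)$. Write
$$
\Phi_n(x)=\frac\beta2\Big(\frac{Sx^2}n+\frac{4x^5}{5\sqrt\pi\,S^{3/2}}\Big),
$$
and let $\mathcal N_n(x)$ be the number of singular values of $Z_f({\bf v})$ that are at most $x\min(1,|f|)$. Then for every integer $k\ge0$,
$$
\sup_{x>0}\Big|\mathbb P\{\mathcal N_n(x)\le k\}-\mathbb P\{(2/\beta)\Pi(\Phi_n(x))\le k\}\Big|\to0.
$$
In particular, for $k=0$ we obtain (\ref{eqintro}).
\end{theorem}

\begin{proof}
By Fact \ref{fatr} we may assume that $|f|\le1$, with $v_0$ scaled as in Section \ref{sfcirc}. Both probabilities are monotone in $x$, and the second is a continuous function of $\Phi_n(x)$. So it suffices to fix $\lambda>0$ and to consider the numbers $x_n$ with $\Phi_n(x_n)=\lambda$. They satisfy $x_n\ge c$.

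Write $t=\sqrt S/x_n$. Then $\Lambda(t)=\lambda$, so $t$ has the order required in Section \ref{srank}. By (\ref{eqM}), for a nonsingular matrix $\mathcal N_n(x_n)$ is the number of singular values of $M$ that are at least $t$.

Next we compare the smoothed and the unsmoothed matrices. If $L\le20\ell$, then $||Z_f(\epsilon{\bf g})||=o(|f|)$ in probability, by (\ref{eqeps}) and Theorem \ref{thnorm}. So smoothing moves each singular value of $Z_f({\bf v})$ by $o(|f|x_n)$. If $L>20\ell$, then whp smoothing changes $u$ by at most $\ell S^{-10}$, by Lemma \ref{leder} applied to ${\bf g}$. By (\ref{eqmin}) and Lemma \ref{leker}(b), whp both matrices are nonsingular and $M$ changes by $O(\ell S^{-6})$.

Fix a small $\alpha>0$. By this comparison and Theorem \ref{thrank}, whp $\mathcal N_n(x_n)$ lies between the numbers of sites with $|X|>(1+\alpha)t$ and with $|X|>(1-\alpha)t$. We have $\Lambda((1\pm\alpha)t)=\lambda+O(\alpha)$. Apply Theorem \ref{thpois} along subsequences on which these two quantities converge, and then let $\alpha\to0$.
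\end{proof}

\begin{corollary}\label{cokappa}
Under the assumptions of Theorem \ref{thmain} write $\widehat\kappa=\kappa(Z_f({\bf v}))/(e^La_n)$. Then $\mathbb P\{\widehat\kappa\le1/x\}=\exp(-\Phi_n(x))+o(1)$ uniformly in $x>0$. In particular the following limits hold for all $y>0$.

(a) If $L=o(n^{3/8})$, then
$$
\mathbb P\Big\{\widehat\kappa\le y\sqrt{\beta S/(2n)}\Big\}\to\exp(-y^{-2}).
$$

(b) If $L/n^{3/8}\to\alpha\in(0,\infty)$, then
$$
\mathbb P\{\widehat\kappa\le y\,n^{-3/16}\}\to\exp\Big(-\frac\beta{4\alpha y^2}-\frac{2\beta(2\alpha)^{3/2}}{5\sqrt\pi\,y^5}\Big).
$$

(c) If $L/n^{3/8}\to\infty$, then
$$
\mathbb P\Big\{\widehat\kappa\le y\Big(\frac{2\beta}{5\sqrt\pi}\Big)^{1/5}\Big(\frac{2L}n\Big)^{3/10}\Big\}\to\exp(-y^{-5}).
$$
\end{corollary}

\begin{proof}
Combine Theorems \ref{thnorm} and \ref{thmain}. Here $\max(1,|f|)/\min(1,|f|)=e^L$, and $\exp(-\Phi_n(x))$ is Lipschitz in $\log x$, uniformly in $n$. For (a)--(c) use $S\sim n(1-e^{-2L})/(2L)$, with $S=n$ for $L=0$.
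\end{proof}

\begin{remark}\label{recomp}
For $f=1$ and real entries, (\ref{eqintro}) is the Rayleigh law of \cite{BM22}, which is proved there under a weaker moment assumption. Section 7 of \cite{PQ12} compares $\sigma_j(Z_f({\bf v}))$ with $\sigma_j(Z_1({\bf v}))$ up to the factor $e^{2L}$. Such a comparison cannot hold for every ${\bf v}$: for ${\bf v}=(1,1)$ the matrix $Z_1({\bf v})$ is singular and $Z_{-1}({\bf v})$ is not. The diagonal similarity behind it leads to a circulant with a rescaled first column, and it bounds the condition number by $e^{2L}$ times the ratio of the extreme moduli of the eigenvalues. Corollary \ref{cokappa} shows that the true exponential factor is $e^L$.
\end{remark}

\section{Exponentially small and exponentially large $f$}\label{sexp}

Here $v_0,v_1,\dots$ is one infinite sequence of independent standard Gaussian variables, real or complex, and ${\bf v}$ consists of its first $n$ terms. The series $V(z)=\sum_kv_kz^k$ converges in the unit disc almost surely. Let $\rho$ be the smallest modulus of its zeros. In the complex case Peres and Vir\'ag \cite{PV05} proved that $\mathbb P\{\rho>s\}=\prod_{k\ge1}(1-s^{2k})$.

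\begin{theorem}\label{thexp}
Let $0\le r_0<1$.

(a) Suppose $|f|^{1/n}\to r_0$, where $f=0$ is allowed. Then almost surely, for large $n$, the ratio $\sigma_n(Z_f({\bf v}))/\max(|f|,\rho^n)$ stays between two positive random constants. Hence $\kappa(Z_f({\bf v}))^{1/n}\to1/\max(r_0,\rho)$ in probability.

(b) Suppose $|f|^{-1/n}\to r_0$. Then $\sigma_n(Z_f({\bf v}))$ and its reciprocal are bounded in probability. Hence the condition number has order $|f|\sqrt{n\log n}$.
\end{theorem}

\begin{proof}
Almost surely $V(0)\ne0$, all zeros of $V$ are simple, and none of them has modulus $r_0$. To see this, fix $V-v_0$. Its critical values are countable, and its values on the circle $|z|=r_0$ form a curve of area zero, which in the real case has finitely many real points. Now use the density of $v_0$.

Almost surely $V$ has a zero. Otherwise the mean of $\log|V|$ over $|z|=s$ would equal $\log|v_0|$ for all $s<1$. But this mean differs from $-\frac12\log(1-s^2)$ by a variable with bounded first absolute moment, so it tends to infinity in probability as $s\to1$.

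(a) Choose $s$ with $\max(r_0,\rho)<s<1$ such that $V$ has no zero of modulus $s$. The polynomials $v(z)$ converge to $V$ exponentially fast near the disc $|z|\le s$. So their zeros $\zeta$ in this disc converge exponentially fast to the finitely many zeros of $V$ there. By Theorem \ref{thinv} and the residue theorem,
$$
JZ_f({\bf v})^{-1}=\sum_{|\zeta|<s}\frac{{\bf p}(\zeta){\bf p}(\zeta)^T}{v'(\zeta)(f-\zeta^n)}+\frac1{2\pi i}\oint_{|z|=s}\frac{{\bf p}(z){\bf p}(z)^T}{v(z)(z^n-f)}\,dz.
$$
The identity extends to $f=0$ by continuity. The integral has norm $O(s^{-n})$. The Gram matrix of the vectors ${\bf p}(\zeta)$ converges to a nonsingular matrix, and the derivatives $v'(\zeta)$ have nonzero limits. So the norm of the sum has the order of $\max_\zeta1/|f-\zeta^n|$. No zero of $V$ has modulus $r_0$, and therefore $|f-\zeta^n|$ has the order of $\max(|f|,|\zeta|^n)$. The norm of the sum thus has the order of $1/\max(|f|,\rho^n)$, which dominates $s^{-n}$. For the condition number use Theorem \ref{thnorm}.

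(b) By Fact \ref{fatr}, $Z_f({\bf v})^T/f$ is distributed as the $(1/f)$-circulant matrix of the polynomial $v_0/f+\sum_{1\le k<n}v_kz^k$. Repeat the argument with the limit $V-v_0$, which is $z$ times a copy of $V$. One zero $\zeta$ is now $O(1/|f|)$, so $\zeta^n=o(1/|f|)$, and the inverse has norm of order $|f|$.
\end{proof}

\section{Conclusions}\label{sconc}

We have followed the condition number of a random $f$-circulant matrix from $|f|=1$ to $f=0$ and to $f=\infty$. Its exponential factor is $\max(|f|,1/|f|)$, up to the point where, for small $f$, the smallest zero of a random power series takes over. For $|\log|f||=o(n)$ we have also found the polynomial factor and the fluctuations. They are universal, and they change at $|\log|f||=n^{3/8}$, where pairs of close zeros become more important than single small eigenvalues.

We have not computed the limit of $a_n/\sqrt{n\log n}$, which should be given by a variational problem like the one in \cite{SV13}. Does Theorem \ref{thmain} hold for all entries with a finite variance? And which indices replace $2$ and $5$ for block $f$-circulant matrices?

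\end{document}
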